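\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{A bound on the number of switchings for differential inclusions with a nondegenerate interval matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study boundary value problems for the differential inclusion $\dot x\in\M x$, where $\M$ is an interval matrix whose entries all have positive length. We prove, in every dimension, that two points joined by a trajectory in time $T$ are also joined in time $T$ by a bang-bang trajectory with $O(1+T)$ switchings. The same holds for the motion of the inclusion $\dot x_i\in A_ix+\rho[-\overline a_i,\overline a_i]|x|_1$ along a plane, provided that all $\overline a_i$ are positive, the plane is transversal to the control box and the gain $\rho$ is large. In these cases the boundary value problem is equivalent to minimizing one analytic function on a simplex. If some rows of the matrix are known exactly and the other rows are nondegenerate, a solution can be chosen whose switchings accumulate at boundedly many instants. An example with two uncertain rows shows that accumulation may be unavoidable. The main step is an inequality of Hardy type, which shows that a long cascade of switchings violates the second order optimality conditions.
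\end{abstract}

\section{Introduction}

Differential inclusions with an interval matrix describe linear systems whose coefficients vary arbitrarily between known bounds. They appear in absolute stability theory \cite{PR} and in the description of sliding modes \cite{Utkin,F2}. Fominyh \cite{F1} proposed a superdifferential descent method for one such inclusion, with boundary conditions and a prescribed surface; see also \cite{F3}. He assumes that a piecewise continuously differentiable solution exists. His minimum conditions require, in addition, that the time interval split into finitely many parts on which each coordinate keeps its sign or vanishes. The natural solutions of an inclusion are only absolutely continuous. We ask whether anything is lost by these assumptions, and whether the number of parts can be bounded in advance.

For linear systems with additive polyhedral controls such a bound is classical \cite{Pontryagin}; see \cite{DOM} for recent quantitative results. For nonlinear systems it fails because of the Fuller phenomenon \cite{ZB}, and reachable sets need not be subanalytic \cite{LS}. Bounds are known for single-input systems under a condition on Lie brackets \cite{S79}, for planar bilinear systems \cite{MB}, for third-order nilpotent systems \cite{ShM} and, locally, for generic single-input systems in dimension three \cite{AS}. For generic single-input systems in higher dimensions the order of accumulation of switchings is bounded \cite{BS}. The bang-bang theorem of \cite{BP} has no restriction on dimension, but it gives measurable controls. To our knowledge, no bound was known for interval matrices of arbitrary order.

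We prove such a bound when all entries of the interval matrix have positive length (Theorem \ref{main}). Neither genericity of the midpoint matrix nor a bracket condition is needed. The theorem covers every polytope of matrices for which the sets $\M x$, $x\ne0$, have interior points and a common normal fan, and the sets $\M^\top\psi$, $\psi\neq0$, also have a common normal fan. In this generality it applies to the problem of \cite{F1} with all coordinates controlled, a transversal plane and a large gain (Theorem \ref{sliding}). The two assumptions of \cite{F1} then cost nothing, and the problem has an exact finite-dimensional form (Corollary \ref{finite}). If some coordinates are not controlled, we bound the number of accumulation points of the switchings. In that case the assumptions of \cite{F1} can fail: we construct a two-point problem whose only solution changes sign infinitely often (Theorem \ref{example}). Curved surfaces and the convergence of the descent method are not considered.

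The proof uses the feature on which \cite{F1} is built, namely that the support function of the right-hand side is a maximum of smooth functions of the state. This gives two families of switchings, caused by the state and by the adjoint vector, which can be moved independently. Bounding switchings by the index of the second variation is an idea of Agrachev and Gamkrelidze \cite{AG}; see also \cite{AS,AM}. Here the two families may interact at any order, and at odd orders the numerical constants matter. We test the second variation at the critical exponent of a Hardy inequality, in the spirit of Simons' argument for minimal cones \cite{Simons}. The interaction of lowest order resembles the problem of minimal closed characteristics on polytopes, for which Haim-Kislev \cite{HK} obtained a bound by rearrangement.

\section{Basic definitions and notations}\label{sdef}

We write $|x|$ for the Euclidean norm, $|x|_1=\sum|x_j|$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The \emph{normal fan} of a polytope is the collection of normal cones at its vertices. The \emph{direction space} of a face is the linear span of the differences of its points.

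Let $\M$ be a convex polytope of $n\times n$ matrices. We leave aside the trivial case of a single matrix. Consider the inclusion
\begin{equation}\label{incl}
\dot x\in F(x)=\M x
\end{equation}
with the support function $H(x,\psi)=\max_{M\in\M}\langle\psi,Mx\rangle$. Its trajectories are the solutions of $\dot x=M(t)x$, where the \emph{control} $M(t)\in\M$ is measurable. The transition matrix is denoted by $\Phi(t,s)$, and the adjoint equation is $\dot\psi=-M(t)^\top\psi$.

A control has $N$ \emph{arcs} if the time interval splits into at most $N$ intervals on each of which the control is a fixed vertex of $\M$. Let $\RR_T$ be the set of pairs $(x(0),x(T))$ over all trajectories, and let $\RR_T^N$ be the set of such pairs for controls with $N$ arcs. Both sets are closed, jointly with $T$.

Put $F^*(\psi)=\M^\top\psi$, and let $Z$ be the subspace of those $\psi$ for which $F^*(\psi)$ is a point. Thus $Z=\{0\}$ whenever some $F(x)$ has interior points. We assume throughout:

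\medskip\noindent
(A) \emph{The polytopes $F(x)$, $x\ne0$, have a common normal fan $\{P_\alpha\}$. The polytopes $F^*(\psi)$, $\psi\notin Z$, have a common normal fan $\{X_\beta\}$.}
\medskip

On $X_\beta\times P_\alpha$ the function $H$ is linear in each argument. Hence it equals $\langle\psi,M_{\alpha\beta}x\rangle$ there, for a vertex $M_{\alpha\beta}$ of $\M$. The vertices of $F(x)$ and $F^*(\psi)$ are the Lipschitz functions
\[
w_\alpha(x)=M_{\alpha\beta}x\quad(x\in X_\beta),\qquad
w^*_\beta(\psi)=M_{\alpha\beta}^\top\psi\quad(\psi\in P_\alpha).
\]
For $\psi\notin Z$ we have $\langle w_\beta^*(\psi),x\rangle=H(x,\psi)$ if and only if $x\in X_\beta$.

Put $U_{\alpha\alpha'}=(P_\alpha\cap P_{\alpha'})^\perp$ and $V_{\beta\beta'}=(X_\beta\cap X_{\beta'})^\perp$. These are the direction spaces of the smallest faces of $F(x)$ and $F^*(\psi)$ that contain the two vertices in question. Since $H$ is single-valued on intersections of cones, for all indices
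\begin{equation}\label{ranges}
\operatorname{im}(M_{\alpha\beta}-M_{\alpha'\beta})\subset U_{\alpha\alpha'},\qquad
\operatorname{im}(M_{\alpha\beta}-M_{\alpha\beta'})^\top\subset V_{\beta\beta'}.
\end{equation}

The letters $C$ and $c$ denote positive constants which may change from line to line. Until Section \ref{sex} these constants, and the word ``bounded'', refer to quantities depending only on $\M$, on an upper bound for $T$, and on the number $\delta$ introduced in Section \ref{sred}.

\section{Statement of the problem}

The basic example of \eqref{incl} is an interval matrix,
\[
\M=\{M:\ |M_{ij}-A_{ij}|\le R_{ij}\},\qquad
H(x,\psi)=\langle\psi,Ax\rangle+\sum_{i,j}R_{ij}|\psi_i||x_j|.
\]
Suppose that $R_{ij}>0$ for $i\le m$ and $R_{ij}=0$ for $i>m$. Then (A) holds and $Z=\{\psi_1=\dots=\psi_m=0\}$. We call the interval matrix \emph{nondegenerate} if $m=n$.

The inclusion of \cite{F1} is the case $R_{ij}=\rho\,\overline a_i$:
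\begin{equation}\label{model}
\dot x\in Ax+\rho|x|_1B,\qquad B=\prod_{i=1}^n[-\overline a_i,\overline a_i].
\end{equation}
Here $\overline a_i>0$ for $i\le m$, $\overline a_i=0$ for $i>m$, and $\rho>0$ is a gain. One seeks a trajectory such that
\begin{equation}\label{bc}
x(0)=x_0,\qquad x_j(T)=x_{Tj}\ \ (j\in J),\qquad Sx(t)=0\ \ (0\le t\le T),
\end{equation}
where $J\subset\{1,\dots,n\}$ and $S$ is a $\nu\times n$ matrix. The case $\nu=0$, with no surface, is allowed. Our problem is to decide whether solvability in absolutely continuous functions implies solvability with a bounded number of arcs.

Call the plane $\mathcal S=\ker S$ \emph{transversal} if $S$ maps the direction space of every face of $B$ that meets $\mathcal S$ onto $\R^\nu$. For $\nu\le m$ almost every $S$ has this property. For a hyperplane it means that $\mathcal S$ contains no vertex of $B$.

\begin{lmm}\label{plane}
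Let $\mathcal S$ be transversal. There is $\rho_0$ such that for $\rho>\rho_0$ the trajectories of \eqref{model} lying in $\mathcal S$ are exactly the trajectories of an inclusion \eqref{incl} in the space $\mathcal S$ which satisfies {\rm(A)}. If $m=n$, then $Z=\{0\}$. If $\nu=0$, one may take $\rho_0=0$.
\end{lmm}

\begin{proof}
Put $B_e=\{u\in B: Su=e\}$. The plane $\mathcal S$ misses the faces of dimension less than $\nu$. So the vertices $u_\alpha$ of $B_0$ are its transversal intersections with faces of dimension $\nu$. Let $Q_\alpha$ be the inverse of $S$ on the direction space of the corresponding face. For small $e$ the plane $Su=e$ meets the same faces. Hence $B_e$ has the vertices $u_\alpha+Q_\alpha e$, with the same normal cones $P_\alpha\subset\mathcal S$ as $B_0$.

For $x\in\mathcal S\setminus\{0\}$ the admissible velocities in $\mathcal S$ form the set $Ax+\rho|x|_1B_e$, where $e=-SAx/(\rho|x|_1)$. For large $\rho$ its vertices are $Ax-Q_\alpha SAx+\rho|x|_1u_\alpha$. The opposite face of $B$ gives the vertex $-u_\alpha$ and the same $Q_\alpha$. Therefore this set is $\M x$, where $\M$ is the convex hull of the maps
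\[
x\mapsto Ax-Q_\alpha SAx+\rho\langle v,x\rangle u_\alpha,\qquad v\in\{-1,1\}^n.
\]
For $\psi\in P_\alpha$ the function $H(\cdot,\psi)$ is a linear function plus $\rho\langle\psi,u_\alpha\rangle|x|_1$, and $\langle\psi,u_\alpha\rangle=\max_{u\in B_0}\langle\psi,u\rangle\ge0$. So it is either linear or has the same domains of linearity as $|x|_1$ on $\mathcal S$. This is (A). If $m=n$, then $B_0$ has interior points in $\mathcal S$.
\end{proof}

\section{Zeros of the switching functions}

Numbers $0<\tau_1<\dots<\tau_L$ are called \emph{marks} if $\tau_{i+1}\ge2\tau_i$ for all $i$. The intervals $[\tau_i,\tau_{i+1}]$ are called \emph{rounds}. The following fact of Ramsey type is well known; see, e.g., \cite{BM}.

\begin{lmm}\label{marks}
Among any $2^{4L}$ distinct instants one can choose an origin of time and $L$ instants which are marks, possibly after a reversal of time.
\end{lmm}

\begin{proof}
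Bisect the convex hull of the set. Keep a closed half containing at least half of the points, and record the opposite endpoint. Do this $4L$ times and take a remaining point as the origin. If the hull has length $h_i$ at step $i$, then $h_{i+1}\le h_i/2$, and the $i$th recorded point is at a distance between $h_i/2$ and $h_i$ from the origin. At least $2L$ recorded points lie on one side. Take every second one.
\end{proof}

Let $U$ and $V=\sum_jV_j$ be subspaces. Consider the equation $\dot\xi=M(t)\xi$ with
\begin{equation}\label{split}
M(t)=M_0+M_1(t)+M_2(t)\Pi_V,\qquad \operatorname{im}M_1(t)\subset U,
\end{equation}
where $M_1$ and $M_2$ are bounded and measurable. In our applications $M_0$, $U$ and the $V_j$ range over finite collections determined by $\M$. Put
\[
d=\min\{l\ge0:\ \Pi_VM_0^l\Pi_U\ne0\}\in\{0,\dots,n-1,\infty\},\qquad \xi_l=\Pi_VM_0^l\xi\quad(l\le d).
\]
For finite $d$ put also $K=\Pi_VM_0^d\Pi_U$ and $\xi_{d+1}=\Pi_VM_0^d\dot\xi$. Then
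\begin{equation}\label{chain}
\dot\xi_l=\xi_{l+1}+O(|\xi_0|)\quad(l<d),\qquad \dot\xi_d=\xi_{d+1}.
\end{equation}

\begin{lmm}\label{zeros}
There is a bounded number $L_0$ such that the following hold for $\ell\le c$.

{\rm(a)} On $[0,\ell]$,
\[
\Pi_V\Phi(t,0)=\sum_{l\le d,\ l<n}\frac{t^l}{l!}\big(\mathrm{Id}+O(t)\big)\Pi_VM_0^l+O(t^{d+1}),
\]
where the last term is absent if $d=\infty$.

{\rm(b)} Let $\tau_1,\dots,\tau_{L_0}\le\ell$ be marks, and let every $\Pi_{V_j}\xi$ have a zero in every round. If $d=\infty$, then $\Pi_V\xi\equiv0$. If $d<\infty$, then
\[
|\xi_l(t)|\le C|\xi(0)|\,t^{d+1-l}\qquad(0\le l\le d+1,\quad \tau_{L_0}\le t\le\ell).
\]

{\rm(c)} Let $U=\{0\}$ and $\Pi_V\xi\not\equiv0$ on an interval of bounded length. Then boundedly many points cut this interval into open intervals, on each of which some $\Pi_{V_j}\xi$ has no zeros.
\end{lmm}

\begin{proof}
(a) By the variation of constants formula,
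\[
\xi_0(t)=\Pi_Ve^{tM_0}\xi(0)+\int_0^t\Pi_Ve^{(t-s)M_0}M_1\xi\,ds+\int_0^t\Pi_Ve^{(t-s)M_0}M_2\xi_0\,ds.
\]
The first integral is $O(t^{d+1}|\xi(0)|)$, and it vanishes if $d=\infty$. Expand $e^{tM_0}$ by Taylor's formula, or by the Cayley--Hamilton theorem if $d=\infty$. Then solve this Volterra equation for $\xi_0$ by iteration.

(b) Consider the monomials $|\xi_l(0)|t^l$ with $l\le d$, $l<n$. If $d<\infty$, add the monomial $|\xi(0)|t^{d+1}$. Suppose that, throughout a round, a nonzero monomial $|\xi_l(0)|t^l$ exceeds each of the others by a large fixed factor $C_0$. Choose $j$ maximizing $|\Pi_{V_j}\xi_l(0)|$. By (a), $\Pi_{V_j}\xi$ has no zero in this round, contrary to the assumption.

Two nonzero monomials of different degrees are within a factor $C_0$ of each other on boundedly many rounds only. So, for large $L_0$, either all monomials vanish or $|\xi(0)|t^{d+1}$ dominates on some round. If $d<\infty$, this gives $|\xi_l(0)|\le|\xi(0)|\tau_{L_0}^{d+1-l}$, and the estimate follows from (a) and \eqref{chain}. If $d=\infty$, then $\xi(0)$ lies in $\bigcap_l\ker\Pi_VM_0^l$. This subspace is invariant under every $M(t)$.

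(c) We may assume that the interval is short. Consider its compact subintervals which contain zeros of all $\Pi_{V_j}\xi$. By Lemma \ref{marks}, applied to points separating them, and by (b), only boundedly many of these subintervals can be pairwise disjoint. A family of compact intervals with no $p+1$ disjoint members is met by $p$ points. Cut at these points.
\end{proof}

\section{Reduction to a variational problem}\label{sred}

We shall approximate an arbitrary pair in $\RR_T$ by solutions of problems of the form
\[
|x(0)-z_0|^2+|x(T)-z_T|^2\to\min
\]
over all trajectories. It is essential that the left end is free as well.

We say that $(x_0,x_T)\in\RR_T$ is \emph{supported} by $(\psi_0,\psi_T)$ if, for some $\Lambda$ and all $(y_0,y_T)\in\RR_T$,
\begin{equation}\label{prox}
\langle\psi_T,y_T-x_T\rangle-\langle\psi_0,y_0-x_0\rangle\le\Lambda\big(|y_0-x_0|^2+|y_T-x_T|^2\big).
\end{equation}
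The ends of a solution of the problem above are supported by $(x(0)-z_0,\,z_T-x(T))$.

Take \emph{any} control joining a supported pair, and let $\psi$ be the adjoint solution with $\psi(T)=\psi_T$. Three facts follow from \eqref{prox}.
\begin{itemize}
\item[(i)] $\psi(0)=\psi_0$. To see this, vary the initial point and keep the control.
\item[(ii)] For $s<t$ the pair $(x(s),x(t))$ is supported by $(\psi(s),\psi(t))$. To see this, extend a competing trajectory from $[s,t]$ to $[0,T]$ by the given control.
\item[(iii)] $\langle\psi,M(t)x\rangle=H(x,\psi)$ almost everywhere. This is the maximum principle.
\end{itemize}

We first treat trajectories which stay in one cone $X_\beta$. The part of the next proof that concerns the adjoint equation is a version of known bounds for piecewise linear vector fields \cite{S82,Shen}.

\begin{lmm}\label{onecone}
There are $T_0>0$ and $N_0$ with the following property. If a nonzero trajectory stays in $X_\beta$ on $[0,T]$, $T\le T_0$, then its ends are joined by a control $M_{\alpha(t)\beta}$ with $N_0$ arcs. At each point $x$ of the new trajectory, the polytope $\co_\alpha\{M_{\alpha\beta}x\}$ has the vertices $M_{\alpha\beta}x$, with normal cones $P_\alpha$.
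\end{lmm}

\begin{proof}
Write $M_\alpha=M_{\alpha\beta}$. For adjacent $\alpha,\alpha'$ the vector $M_{\alpha'}x-M_\alpha x$ lies on a fixed line, by \eqref{ranges}. It does not vanish on $X_\beta\setminus\{0\}$, so it keeps its direction in a conic neighbourhood of this set. In that neighbourhood the function equal to $\langle\psi,M_\alpha x\rangle$ on $P_\alpha$ is continuous in $\psi$ and strictly convex across every wall. Hence the last assertion holds there. Choose $T_0$ so that all trajectories starting in $X_\beta\setminus\{0\}$ stay in this neighbourhood up to time $T_0$. Every trajectory below is a piece of such a trajectory.

Identify a face $\mathcal F$ with its set of indices $\alpha$. We prove by induction on $\dim\mathcal F$ that the ends $x_0,x_T$ of a trajectory with controls in $\co\{M_\alpha:\alpha\in\mathcal F\}$ are joined by boundedly many arcs $M_\alpha$, $\alpha\in\mathcal F$. For a vertex there is nothing to prove.

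Let $M_0$ be one of these matrices. Let $\mathcal C$ be the smallest $M_0$-invariant subspace containing the direction space of $\mathcal F$. Let $\tau$ be the last instant at which $x_T$ is still reachable, at time $T$, from $e^{\tau M_0}x_0$. We may assume $\tau<T$. For $\tau'>\tau$ take a trajectory on $[\tau',T]$ which starts at $e^{\tau'M_0}x_0$ and ends as close to $x_T$ as possible. Its end tends to $x_T$ as $\tau'\downarrow\tau$. By closedness it suffices to treat these trajectories.

Such a trajectory satisfies the maximum principle with $\psi(T)=x_T-x(T)\in\mathcal C\setminus\{0\}$. So its control may be taken in the face $\mathcal F(t)\subset\mathcal F$ on which $\psi(t)$ is maximal. If $\mathcal F(t)=\mathcal F$ on an interval, then $\psi\perp\mathcal C$ there. Then $\psi\perp\mathcal C$ at all times, which is impossible. It remains to cut $[\tau',T]$ into boundedly many open intervals on which $\mathcal F(t)$ is constant, and to apply the induction hypothesis on each of them.

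For an open interval $\mathcal I$ consider the edges that belong to some $\mathcal F(t)$, $t\in\mathcal I$. Let $V_j$ be their direction spaces and $V=\sum V_j$. Since $\mathcal F(t)\subset\mathcal F(t_0)$ for $t$ near $t_0$, these edges connect all vertices of the faces $\mathcal F(t)$, $t\in\mathcal I$. By \eqref{ranges}, the adjoint equation on $\mathcal I$ has the form \eqref{split} with $U=\{0\}$. If $\Pi_V\psi\equiv0$, then $\mathcal F(t)$ is constant on $\mathcal I$. Otherwise Lemma \ref{zeros}(c) cuts $\mathcal I$ into boundedly many intervals, on each of which one of the edges does not occur. Induction on the number of edges finishes the proof.
\end{proof}

From now until the end of Section \ref{snum} we fix $\delta>0$ and a supported pair with
\begin{equation}\label{standing}
|x_0|=|\psi_T|=1,\qquad \dist(\psi_T,Z)\ge\delta,\qquad T\le T_\delta.
\end{equation}
Here $T_\delta\le T_0$ is so small that, for every control, $|x|$ and $|\psi|$ stay in $[1/2,2]$ and $\dist(\psi,Z)\ge\delta/2$. Our constants do not depend on $\Lambda$.

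A control $M_{\alpha(t)\beta(t)}$ joining the pair is called \emph{consistent} if $\alpha$ and $\beta$ have finitely many jumps and
\[
\psi(t)\in P_{\alpha(t)},\qquad x(t)\in X_{\beta(t)}.
\]

\begin{lmm}\label{consistent}
{\rm(a)} Suppose that a trajectory joining the pair stays in $X_\beta$ on a subinterval. Then its control can be replaced there by a control $M_{\alpha(t)\beta}$ with $N_0$ arcs, which is consistent on the subinterval. Outside the subinterval $x$ and $\psi$ do not change.

{\rm(b)} A consistent control exists.
\end{lmm}

\begin{proof}
(a) Use Lemma \ref{onecone}. By (ii) and (i), $\psi$ does not change outside the subinterval. By (iii), $\langle\psi,M_{\alpha\beta}x\rangle=H(x,\psi)\ge\langle\psi,M_{\alpha'\beta}x\rangle$ for all $\alpha'$. Hence $\psi\in P_\alpha$. Then $\langle w^*_\beta(\psi),x\rangle=H(x,\psi)$, so $x\in X_\beta$.

(b) Take any control joining the pair. By (a), it suffices to show that $x(t)$ belongs to two different cones $X_\beta$, $X_{\beta'}$ for finitely many $t$ only. Suppose that this happens at distinct instants $t_i\to t_0$, and put $g=w^*_\beta(\psi(t_0))-w^*_{\beta'}(\psi(t_0))\ne0$.

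By (iii), $\dot x=\sum\lambda_\alpha(t)w_\alpha(x)$ with measurable convex weights that vanish unless $\psi(t)\in P_\alpha$. Let $y^\pm$ solve the same Lipschitz equation with $y^\pm(t_0)=x(t_0)\pm\varepsilon g$. These are trajectories of \eqref{incl}, and $y^\pm-x=\pm\varepsilon g+O(\varepsilon|t-t_0|)$. The functions
\[
f^\pm=\frac{d}{dt}\langle\psi,y^\pm\rangle=H(y^\pm,\psi)-\langle M^\top\psi,y^\pm\rangle
\]
are nonnegative, and their integrals are $O(\Lambda\varepsilon^2)$ by \eqref{prox}. Now use $H(y^+,\psi)\ge\langle w_\beta^*(\psi),y^+\rangle$ and $H(y^-,\psi)\ge\langle w_{\beta'}^*(\psi),y^-\rangle$. The function $\langle w^*_\beta(\psi),x\rangle-H(x,\psi)$ is Lipschitz in $t$ and vanishes at $t_i$, and the same is true for $\beta'$. Therefore
\[
f^++f^-\ge\varepsilon\big(|g|^2-C|t-t_0|\big)-C|t-t_i|.
\]
Each $t_i$ close to $t_0$ thus contributes at least $c\varepsilon^2$ to $\int(f^++f^-)\,dt$, from an interval of length $O(\varepsilon)$. As $\varepsilon\to0$, arbitrarily many of these intervals are disjoint. This is a contradiction.
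\end{proof}

\section{Second order minimum conditions}

Fix a consistent control. A \emph{stretch} is a subinterval whose ends are not switching instants. We move the origin of time so that the stretch is $[0,\ell]$.

Index the jumps of $\alpha$ in the stretch by $a$. If $\alpha$ changes to $\alpha'$ at the instant $s_a$, put
\[
U_a=U_{\alpha\alpha'},\qquad \Delta_a=w_{\alpha'}(x(s_a))-w_\alpha(x(s_a))\in U_a.
\]
Index the jumps of $\beta$ by $b$. If $\beta$ changes to $\beta'$ at the instant $t_b$, put
\[
V_b=V_{\beta\beta'},\qquad \Gamma_b=w^*_{\beta'}(\psi(t_b))-w^*_\beta(\psi(t_b))\in V_b.
\]
Some $s_a$ may coincide with some $t_b$. Consistency gives
\[
\Pi_{U_a}\psi(s_a)=0,\qquad \Pi_{V_b}x(t_b)=0.
\]
The vectors $\Delta_a$ and $-\Gamma_b$ are the jumps of $\dot x$ and $\dot\psi$. These two functions are bounded and are uniformly Lipschitz between their jumps. Hence
\begin{equation}\label{partial}
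\Big|\sum_{s_a\in\mathcal I}\Delta_a\Big|+\Big|\sum_{t_b\in\mathcal I}\Gamma_b\Big|\le C\quad\text{for every interval }\mathcal I.
\end{equation}

Put $U=\sum U_a$, $V=\sum V_b$ and $M_0=M(0)$. By \eqref{ranges}, the state equation has the form \eqref{split}, which defines $d$ and $K$. The adjoint equation has the same form, with $-M_0^\top$ in place of $M_0$, with $U$ and $V$ interchanged, and with the same $d$.

Assume in this section that $d<\infty$. If $d\ge1$, then $U\perp V$, so $\Pi_U\psi$ and $\Pi_Vx$ are continuously differentiable. In this case put
\[
D_a=s_a^{-d}\langle\dot\psi(s_a),\Delta_a\rangle,\qquad E_b=t_b^{-d}\langle\Gamma_b,\dot x(t_b)\rangle.
\]
If $d=0$, put $D_a=E_b=1$. Finally, let $k=\lceil d/2\rceil$ and $q=q(t,s)=\min(t/s,s/t)$. For odd $d$ let
\begin{equation}\label{gamma}
\gamma(q)=\sum_{j=0}^{k-1}\binom{d}{k+j}(-q)^j=k\binom dk\int_0^1(1-\theta)^{k-1}(1-\theta q)^{k-1}d\theta.
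\end{equation}
The second equality is Taylor's formula for $(1-q)^d$. In particular, $\gamma$ is nonincreasing on $[0,1]$ and $\gamma(1)=\binom{2k-2}{k-1}\ge2^{k-1}$.

\begin{lmm}\label{second}
Let $\ell\le c$. Then $D_a,E_b\ge0$, and there is a matrix function $G(t,s)$ with the following properties.

{\rm(a)} For odd $d$, $G=\frac{(-1)^k}{d!}q^{1/2}\big(\gamma(q)K+O(\ell)\big)$. For even $d$, $G=O(q)$ if $s<t$, and $G=-\frac{(-1)^k}{(k!)^2}K+O(q+\ell)$ if $s\ge t$.

{\rm(b)} Let $\xi_a\in U_a$ satisfy the $n$ linear conditions
\begin{equation}\label{constr}
\sum_as_a^{-d/2}\Phi(0,s_a)\xi_a=0.
\end{equation}
Then for every $b$
\begin{equation}\label{V1}
\Big|\Pi_{V_b}\sum_aG(t_b,s_a)\xi_a\Big|^2\le CE_b\sum_aD_a|\xi_a|^2.
\end{equation}
If $d=0$, we require here that $t_b$ differ from all $s_a$ with $\xi_a\ne0$.

{\rm(c)} If $d\ge1$ and the vectors $\xi_a=\lambda_a\Delta_a$ satisfy \eqref{constr}, then for all real $\mu_b$
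\begin{equation}\label{V2}
2\sum_{a,b}\mu_b\lambda_a\langle\Gamma_b,G(t_b,s_a)\Delta_a\rangle\le\sum_aD_a\lambda_a^2+\sum_bE_b\mu_b^2.
\end{equation}
\end{lmm}

\begin{proof}
\emph{Variations of one jump.} Let $\mathcal F_a$ be the smallest face of $F(x(s_a))$ containing $w_\alpha$ and $w_{\alpha'}$. The midpoint of these two vertices lies in the relative interior of $\mathcal F_a$. By compactness, $\mathcal F_a$ contains the ball of radius $c$ in $U_a$ about this midpoint.

Let $d\ge1$. We have $\psi\in P_{\alpha}$ just before $s_a$, $\psi\in P_{\alpha'}$ just after $s_a$, and $\Pi_{U_a}\psi(s_a)=0$. So the linear function $\Pi_{U_a}\dot\psi(s_a)$ has its minimum over $\mathcal F_a$ at $w_\alpha$ and its maximum at $w_{\alpha'}$. Hence $s_a^dD_a\ge c|\Pi_{U_a}\dot\psi(s_a)|$. For every $d$, including $d=0$, we obtain
\[
|\Pi_{U_a}\psi(t)|\le\big(Cs_a^dD_a+o(1)\big)|t-s_a|\qquad(t\to s_a).
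\]

Given $\xi\in U_a\setminus\{0\}$, write the midpoint plus $c\,\xi/|\xi|$ as a convex combination of vertices of $\mathcal F_a$. On the interval of length $\varepsilon|\xi|/c$ centred at $s_a$, let $\tilde\alpha(t)$ run through these vertices with the corresponding fractions of time. Then
\begin{equation}\label{needle}
\begin{gathered}
\int\big(w_{\tilde\alpha(t)}(x)-w_{\alpha(t)}(x)\big)dt=\varepsilon\xi+O(\varepsilon^2),\\
\int\langle\psi,w_{\tilde\alpha(t)}(x)-w_{\alpha(t)}(x)\rangle dt\ge-Cs_a^dD_a|\xi|^2\varepsilon^2+o(\varepsilon^2).
\end{gathered}
\end{equation}
If $d\ge1$ and $\xi=\lambda\Delta_a$, we may instead move the jump to $s_a-\varepsilon\lambda$. The first relation remains true, and the second integral equals $-\frac12s_a^dD_a\lambda^2\varepsilon^2+o(\varepsilon^2)$.

The same constructions apply to a jump of $\beta$ and a vector $\eta\in V_b$, with $F^*(\psi)$ in place of $F(x)$. Here the constant $c$ is uniform because $\dist(\psi,Z)\ge\delta/2$.

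\emph{The second variation.} Make these variations simultaneously, with the vectors $s_a^{-d/2}\xi_a$ and $t_b^{-d/2}\eta_b$. If $d=0$, do not vary two coinciding jumps. Let $\tilde x$ be the new trajectory with the same initial point, and put
\[
\hat M=M_{\tilde\alpha\tilde\beta}-M_{\alpha\beta}=(M_{\tilde\alpha\beta}-M_{\alpha\beta})+(M_{\alpha\tilde\beta}-M_{\alpha\beta})+Y.
\]
The matrix $\hat M$ vanishes outside a set of measure $O(\varepsilon)$. The term $Y$ is present only near coinciding jumps, and there $Y=\Pi_{U_a}Y\Pi_{V_b}$ by \eqref{ranges}. Near the jumps, $\Pi_{U_a}\psi$ and $\Pi_{V_b}x$ are $O(\varepsilon)$. Therefore, on the set where $\hat M\ne0$,
\begin{gather*}
\hat Mx=w_{\tilde\alpha}(x)-w_\alpha(x)+O(\varepsilon),\qquad
\hat M^\top\psi=w^*_{\tilde\beta}(\psi)-w^*_\beta(\psi)+O(\varepsilon),\\
\langle\psi,\hat Mx\rangle=\langle\psi,w_{\tilde\alpha}(x)-w_\alpha(x)\rangle+\langle w^*_{\tilde\beta}(\psi)-w^*_\beta(\psi),x\rangle+O(\varepsilon^2).
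\end{gather*}
Condition \eqref{constr} gives $\tilde x-x=O(\varepsilon^2)$ after the stretch. So \eqref{prox} yields
\[
\int\langle\psi,\hat Mx\rangle dt+\int\langle\hat M^\top\psi,\tilde x-x\rangle dt=\int\frac d{dt}\langle\psi,\tilde x-x\rangle dt\le O(\varepsilon^4).
\]
The second integral on the left equals
\begin{equation}\label{cross}
\varepsilon^2\sum_{s_a<t_b}(s_at_b)^{-d/2}\langle\eta_b,\Phi(t_b,s_a)\xi_a\rangle+O(\varepsilon^3).
\end{equation}
Coinciding jumps contribute $O(\varepsilon^3)$, since $U\perp V$ when they are both varied. By \eqref{needle}, the sum in \eqref{cross} is at most $C\sum D_a|\xi_a|^2+C\sum E_b|\eta_b|^2$. For $\xi_a=\lambda_a\Delta_a$, $\eta_b=\mu_b\Gamma_b$ and $d\ge1$, it is at most half of the right-hand side of \eqref{V2}.

\emph{The kernel.} Write $\Pi_V\Phi(t,0)=Y_-(t)+Y_+(t)$, where $Y_-$ consists of the terms with $l<k$ in Lemma \ref{zeros}(a). Put
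\[
(st)^{d/2}G(t,s)=\begin{cases}Y_-(t)\Phi(0,s)\Pi_U,&s<t,\\-Y_+(t)\Phi(0,s)\Pi_U,&s\ge t.\end{cases}
\]
By \eqref{constr}, the sum in \eqref{cross} equals $\sum_{a,b}\langle\eta_b,G(t_b,s_a)\xi_a\rangle$. This proves (c). Taking a single $b$ and optimizing over $\eta_b$ proves (b).

Integrate \eqref{chain} backwards from $s$, starting at a vector of $U$. This gives
\[
\Pi_VM_0^l\Phi(0,s)\Pi_U=\frac{(-s)^{d-l}}{(d-l)!}\big(K+O(s)\big),\qquad l\le d.
\]
Consequently
\[
d!\,(st)^{d/2}G=\begin{cases}
\ \ \sum_{l<k}\binom dlt^l(-s)^{d-l}K+O(\ell\,t^{k-1}s^{d-k+1}),&s<t,\\[2pt]
-\sum_{l\ge k}\binom dlt^l(-s)^{d-l}K+O(\ell\,t^ks^{d-k}),&s\ge t.\end{cases}
\]
This is (a).
\end{proof}

\section{On the number of switchings of an extremal}\label{snum}

For odd $d$ we need the following estimate. What matters is that the constant is less than $2$.

\begin{lmm}\label{hardy}
Let $d$ be odd. Define $h(\sigma)$, $\sigma\in\R$, by
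\[
q^{1/2}\gamma(q)\,h(\sigma)=1-(1-q)^d,\qquad q=e^{-|\sigma|}.
\]
Then $h(\sigma)=\int\hat h(\omega)e^{i\omega\sigma}d\omega$, where $|\hat h(\omega)|\le C/(1+\omega^2)$ and $\int|\hat h|\,d\omega\le\sqrt3$.
\end{lmm}

\begin{proof}
The first bound holds because $h$ is integrable and $h''$ is a finite measure. Write $h=q^{1/2}f(q)$, where $f=\varphi/\gamma$ and $\varphi(q)=(1-(1-q)^d)/q$. The functions $\varphi$ and $\gamma$ are positive and nonincreasing. The functions $q\varphi$ and $q\gamma$ are nondecreasing; for $q\gamma$, substitute $s=\theta q$ in \eqref{gamma}. So $q\varphi'/\varphi$ and $q\gamma'/\gamma$ lie in $[-1,0]$, and
\[
|qf'|\le f\le 2^{1-k}\min(d,1/q).
\]
The Cauchy--Schwarz inequality with the weight $\omega^2+1/4$ (the Carlson--Beurling argument) and Plancherel's theorem give
\[
\Big(\int|\hat h|\Big)^2\le\int\Big(h'^2+\frac{h^2}4\Big)d\sigma=f(1)^2+2\int_0^1(qf')^2dq\le\frac{4d-1}{4^{k-1}}=\frac{8k-5}{4^{k-1}}\le3.\qedhere
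\]
\end{proof}

\begin{prpstn}\label{local}
There is $N_\delta$, depending only on $\M$ and $\delta$, such that every supported pair satisfying \eqref{standing} belongs to $\RR_T^{N_\delta}$.
\end{prpstn}

\begin{proof}
Take a consistent control with the least total number of jumps of $\alpha$ and $\beta$. We suppose that this number is very large and derive a contradiction.

\emph{Step 1. Choice of a stretch.} Label each switching instant by the pair of subspaces $(U_a,V_b)$, with $\{0\}$ for an index that does not jump. There are finitely many labels, say $j$. A word of length $p^j$ in $j$ letters contains a subword made of $p$ consecutive blocks, each of which contains all letters of the subword. Indeed, cut the word into $p$ equal blocks, and if one of them misses a letter, pass to that block.

Given $L$, take $p=2^{4L}+1$ and $L'=p^j$. If the number of jumps is large enough, some $L'$ consecutive switching instants lie in an interval which is as short as we wish. Choose a subword as above, and apply Lemma \ref{marks} to instants separating its blocks. Time reversal is harmless: it replaces $\M$ by $-\M$ and $\psi$ by $-\psi$, and preserves all hypotheses.

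We obtain a stretch $[0,\ell]$ with marks $\tau_1<\dots<\tau_L=\ell$. It has at most $L'$ switching instants, and every label occurring in it occurs in every round. Below, $L$ is taken large first, and then $\ell$ is taken small in terms of $L'$. The constants $C$ and $c$ do not depend on $L$, $L'$ or $\ell$.

\emph{Step 2. The case $d=\infty$.} By Lemma \ref{zeros}(b), $\Pi_Vx\equiv0$ on the stretch. Let $\beta_0=\beta(0)$. By \eqref{ranges}, $M_{\alpha(t)\beta(t)}x=M_{\alpha(t)\beta_0}x$. Hence $\langle w^*_{\beta_0}(\psi),x\rangle=H(x,\psi)$, and $x$ stays in $X_{\beta_0}$. Lemma \ref{consistent}(a) replaces at least $L-1$ jumps by at most $N_0+3$. For large $L$ this contradicts minimality.

From now on $d<\infty$. We use only the rounds after $\tau_{L_0}$. There Lemma \ref{zeros}(b) applies to both $x$ and $\psi$. With the notation of \eqref{chain} for $\xi=x$, we have
\begin{equation}\label{jets}
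|x_l(t)|\le Ct^{d+1-l}\quad(l\le d+1),\qquad \dot x_l=x_{l+1}+O(t^{d+1})\quad(l\le d),
\end{equation}
and likewise for $\psi$. (In this proof $x_0(t)$ stands for $\Pi_Vx(t)$.) In particular, $D_a,E_b\le C$. Since $K\ne0$, there is a subspace $V'$ among the $V_b$ with $\Pi_{V'}K\ne0$. Call a jump $a$ \emph{linked} if $\Pi_{V'}K\Pi_{U_a}\ne0$. Every round contains a linked jump and a jump $b$ with $V_b=V'$.

\emph{Step 3. The case of even $d$.} Let $p$ be a large integer. Fix a subspace $U'$ belonging to a linked jump, and a unit vector $u\in U'$ with $|\Pi_{V'}Ku|\ge c$. Choose instants
\[
t_0<s_1<t_1<\dots<s_{(n+1)p}<t_{(n+1)p}
\]
with consecutive ratios at least $p^2$. Here the $s_a$ are jumps with $U_a=U'$, and the $t_b$ are jumps with $V_b=V'$. Let $\ell\le p^{-2}$.

Divide the $s_a$ into $n+1$ consecutive groups of $p$. Choose $\lambda_a$ constant on each group, with $\max|\lambda_a|=1$, so that $\xi_a=\lambda_au$ satisfy \eqref{constr}; all other $\xi_a$ are zero. Take a group on which $|\lambda_a|=1$. For the instant $t_b$ just before it or for the one just after it, $|\sum_{s_a>t_b}\lambda_a|\ge p/2$. By Lemma \ref{second}(a), the left-hand side of \eqref{V1} is then at least $cp^2$. The right-hand side is at most $Cp$. For large $p$ this is a contradiction.

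\emph{Step 4. Odd $d$: a stable window.} Put
\[
\varkappa_{ba}=\frac{\langle\Gamma_b,K\Delta_a\rangle}{d!},\qquad q_{ba}=q(t_b,s_a),\qquad
\mathcal B(\mu,\lambda)=\sum_{a,b}\varkappa_{ba}\,q_{ba}^{1/2}\gamma(q_{ba})\,\mu_b\lambda_a.
\]
For small $\ell$, inequality \eqref{V2} and Lemma \ref{second}(a) show that, under the conditions \eqref{constr},
\begin{equation}\label{stab}
2\mathcal B(\mu,\lambda)\le\mathcal Q(\mu,\lambda):=\sum_a\Big(D_a+\frac1{L'}\Big)|\lambda_a|^2+\sum_b\Big(E_b+\frac1{L'}\Big)|\mu_b|^2.
\end{equation}

Divide the available rounds into $n+1$ consecutive windows, each with many rounds. For a window $W=(\tau,\tau')$ put
\[
\mathfrak m_W(\lambda)=\sum_{j<k}\Big(\Big|\sum_{s_a\in W}\lambda_a\Delta_a(s_a/\tau')^{j+1/2}\Big|^2+\Big|\sum_{s_a\in W}\lambda_a\Delta_a(\tau/s_a)^{j+1/2}\Big|^2\Big).
\]
Define $\mathfrak m_W(\mu)$ in the same way from $\Gamma_b$ and $t_b$. If $\lambda$ and $\mu$ are supported in different windows $W$ and $W'$, then the variables in each power $q_{ba}^{j+1/2}$ separate. So $|\mathcal B(\mu,\lambda)|\le C(\mathfrak m_W(\lambda)+\mathfrak m_{W'}(\mu))$.

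We claim that, for a suitable constant $C_1$, there is a window $W$ such that
\begin{equation}\label{window}
2\mathcal B(\mu,\lambda)\le\mathcal Q(\mu,\lambda)+C_1\big(\mathfrak m_W(\lambda)+\mathfrak m_W(\mu)\big)
\end{equation}
for \emph{all} $\lambda,\mu$ supported in $W$. Otherwise take a violating pair in each window. A nontrivial linear combination of these $n+1$ pairs satisfies \eqref{constr}. For large $C_1$ the terms with $C_1$ absorb all cross terms, so the combination violates \eqref{stab}. This proves the claim. Adding \eqref{window} for real and imaginary parts, and multiplying $\lambda$ by a number of modulus one, we extend it to complex $\lambda,\mu$ with $2|\mathcal B(\overline\mu,\lambda)|$ on the left.

\emph{Step 5. Odd $d$: the sum of $D_a$ and $E_b$ is bounded.} In this step all sums run over the jumps in $W=(\tau,\tau')$. Put $\Sigma=\sum D_a+\sum E_b$. The function $x_{d+1}$ has the jumps $K\Delta_a$ and is uniformly Lipschitz between them. So \eqref{jets} and Taylor's formula at $\tau$ give
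\[
t^{-d}\Pi_V\dot x(t)=P(\tau/t)+\frac1{d!}\sum_{s_a<t}K\Delta_a(1-s_a/t)^d+O(\ell),
\]
where $P$ is a vector polynomial of degree at most $d$ with bounded coefficients. By \eqref{partial} and summation by parts, $\sum_b\langle\Gamma_b,P(\tau/t_b)\rangle=O(1)$. If $L'\ell\le1$, we get
\[
\sum_bE_b=\sum_{s_a<t_b}\varkappa_{ba}(1-q_{ba})^d+O(1).
\]
The function $\psi_{d+1}=\Pi_U(-M_0^\top)^d\dot\psi$ has the jumps $K^\top\Gamma_b$, because $d$ is odd. Hence the same formula holds for $\sum D_a$, with the sum taken over $t_b<s_a$. Also $\sum_{a,b}\varkappa_{ba}=O(1)$ by \eqref{partial}. Adding these relations and using Lemma \ref{hardy}, we obtain
\begin{equation}\label{energy}
\Sigma=-\sum_{a,b}\varkappa_{ba}\big(1-(1-q_{ba})^d\big)+O(1)=-\int\hat h(\omega)\,\mathcal B(\overline{\mu^\omega},\lambda^\omega)\,d\omega+O(1),
\end{equation}
where $\lambda^\omega_a=s_a^{i\omega}$ and $\mu_b^\omega=t_b^{i\omega}$.

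We apply \eqref{window} to these vectors. First, $\mathcal Q(\mu^\omega,\lambda^\omega)\le\Sigma+2$. Next, let $z=j+\frac12+i\omega$ and $Y(s)=\sum_{s_a\ge s}\Delta_a$. Then
\[
\sum_a\Delta_a(s_a/\tau')^z=z\int_0^{\tau'}Y(s)(s/\tau')^z\,\frac{ds}s .
\]
The function $Y$ is bounded by \eqref{partial}. By Plancherel's theorem in the variable $\log s$, the integral on the right has bounded norm in $L^2(d\omega)$. The other sums in $\mathfrak m_W$ are treated in the same way. Since $|\hat h|\le C/(1+\omega^2)$, it follows that
\[
\int|\hat h|\,\big(\mathfrak m_W(\lambda^\omega)+\mathfrak m_W(\mu^\omega)\big)\,d\omega\le C.
\]
Now \eqref{energy} gives $\Sigma\le\frac{\sqrt3}2\Sigma+C$. Thus $\Sigma\le C$, however many rounds $W$ contains.

\emph{Step 6. Odd $d$: the contradiction.} Let $\varepsilon$ be small and $p$ large. By Step 5, for large $L$ there are $(n+2)p$ consecutive rounds in which all $D_a\le\varepsilon$. In the rounds numbered $p,2p,\dots,(n+1)p$ among them, choose jumps $b_0,\dots,b_n$ with $V_{b_i}=V'$. Let $a_i$ be a linked jump maximizing $q(t_{b_i},s_a)$, and let $q_i$ be the maximum. This jump lies in the same round as $b_i$ or in an adjacent one. Every round contains a linked jump, so
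\[
q(t_{b_j},s_{a_i})\le C2^{-p}q_j\qquad(i\ne j).
\]

Take unit vectors $u_i\in U_{a_i}$ with $|\Pi_{V'}Ku_i|\ge c$. Choose $\lambda_i$ with $\max|\lambda_i|=1$ so that $\xi_{a_i}=\lambda_iu_i$ satisfy \eqref{constr}, the other $\xi_a$ being zero. Let $|\lambda_j|=1$, and apply \eqref{V1} at $b=b_j$. By Lemma \ref{second}(a), the term with $a_j$ dominates the sum when $p$ is large. Hence
\begin{equation}\label{lower}
q_j\le C\varepsilon E_b.
\end{equation}

We now bound $E_b$ from above. Let $t=t_b$, and let $s$ be the last linked jump before $t$. On $(s,t)$ the function $\Pi_{V'}x_{d+1}$ has no jumps, so it equals $z+O(t)$ with a bounded constant vector $z$. Taylor's formula at $s$ and \eqref{jets} give
\[
\Pi_{V'}x(t)=\frac{t^{d+1}}{(d+1)!}\big(z+O(s/t+t)\big),\qquad
\Pi_{V'}\dot x(t)=\frac{t^d}{d!}\big(z+O(s/t+t)\big).
\]
The first expression vanishes. Therefore $E_b\le C(s/t+t)$. Here $s/t\le q_j$. Also $t\le\ell q_j$, since there is a linked jump in $(t,\ell)$. Thus $E_b\le Cq_j$, which contradicts \eqref{lower} for small $\varepsilon$.

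The numbers $p$, $\varepsilon$, $L$, $L'$ and the required bound for $\ell$ depend only on $\M$ and $\delta$. So the number of jumps is bounded in terms of $\M$ and $\delta$.
\end{proof}

\section{On the solutions of the boundary value problem}

\begin{thrm}\label{main}
Let $\M$ satisfy {\rm(A)}.

{\rm(a)} Suppose that $Z=\{0\}$; for example, let $\M$ be a nondegenerate interval matrix. Then there is $N$, depending only on $\M$, such that
\[
\RR_T=\RR_T^{N\lceil T\rceil}\qquad\text{for all }T>0.
\]

{\rm(b)} For arbitrary $Z$ and each $T$ there is $N$ with the following property. Every pair in $\RR_T$ is joined by a control whose values are vertices of $\M$, and which has finitely many arcs on each compact interval avoiding a certain set of at most $N$ instants.
\end{thrm}

\begin{proof}
Let $(x_0,x_T)\in\RR_T$. We may assume $x_0\ne0$. Fix a vertex $M_0$ of $\M$. Let $\tau$ be the last instant at which $(e^{\tau M_0}x_0,x_T)\in\RR_{T-\tau}$. We may assume $\tau<T$.

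For $\tau'>\tau$ take a point of $\RR_{T-\tau'}$ nearest to $(e^{\tau'M_0}x_0,x_T)$. It tends to $(e^{\tau M_0}x_0,x_T)$ as $\tau'\downarrow\tau$, and it is supported by a pair of unit length. Let $x'$ and $\psi'$ be a corresponding trajectory and adjoint solution on $[\tau',T]$. For $\tau'$ near $\tau$ neither of them vanishes.

(a) Cut $[\tau',T]$ into $\lceil T/T_1\rceil$ intervals of length at most $T_1$, where $T_1$ is the number $T_\delta$ for $\delta=1$. By property (ii) of Section \ref{sred} and homogeneity, Proposition \ref{local} applies to each of them with $\delta=1$. Let $\tau'\downarrow\tau$ and add the initial arc $M_0$. This gives $(x_0,x_T)\in\RR_T^{1+N_1\lceil T/T_1\rceil}$.

(b) Let $\mathcal C$ be the smallest $M_0$-invariant subspace containing $Z^\perp$. All matrices $M-M_0$, $M\in\M$, have their range in $Z^\perp$. Hence $\RR_t$ lies in the subspace
\[
\mathcal L_t=\{(y_0,y_1):\ y_1-e^{tM_0}y_0\in\mathcal C\}.
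\]
The point $(e^{\tau'M_0}x_0,x_T)$ lies in $\mathcal L_{T-\tau'}$, and therefore so does the unit vector $(-\psi'(\tau'),\psi'(T))$. Along a subsequence, $x'$ and $\psi'$ converge to a trajectory $x$ and an adjoint solution $\psi$ on $[\tau,T]$. The vector $(-\psi(\tau),\psi(T))$ is a unit vector of $\mathcal L_{T-\tau}$.

If $\psi(t)\in Z$ for all $t$, then $\dot\psi=-M_0^\top\psi$ and $\psi\perp\mathcal C$. This unit vector would then be orthogonal to $\mathcal L_{T-\tau}$, which is impossible. By Lemma \ref{zeros}(c) with $V=Z^\perp$, we have $\psi(t)\in Z$ at boundedly many instants only. Add $\tau$ to these instants.

Divide the rest of $[\tau,T]$ into a locally finite family of compact intervals. Make each interval $[s,t]$ so short that $t-s\le T_\delta$ for some $\delta<\dist(\psi(t),Z)/|\psi(t)|$. Proposition \ref{local} applies to $(x'(s),x'(t))$ for $\tau'$ near $\tau$ in the subsequence. In the limit, $(x(s),x(t))\in\RR_{t-s}^{N_\delta}$. Replace $x$ on each interval accordingly. The result is Lipschitz and agrees with $x$ at all points of the partition, so it is the required trajectory.
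\end{proof}

\begin{thrm}\label{sliding}
Consider problem \eqref{model}, \eqref{bc}. Assume either that there is no surface, or that the plane is transversal and $\rho>\rho_0$. Suppose that the problem has an absolutely continuous solution.

{\rm(a)} If $m=n$, then it has a solution for which $[0,T]$ splits into at most $N\lceil T\rceil$ open intervals with the following properties. On each of them the solution satisfies a linear equation with constant coefficients, and each coordinate vanishes identically or has no zeros. The number $N$ does not depend on $T$ or on the boundary data.

{\rm(b)} For any $m$ it has a solution with a countable splitting of this kind, whose intervals accumulate at no more than $N(T)$ instants. The number $N(T)$ does not depend on the boundary data.
\end{thrm}

\begin{proof}
Apply Lemma \ref{plane} and Theorem \ref{main} to the ends of the given solution. On an arc of length at most one, each coordinate vanishes identically or has boundedly many zeros, by Lemma \ref{zeros}(c).
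\end{proof}

\begin{crllr}\label{finite}
Let $\M$ satisfy {\rm(A)} with $Z=\{0\}$, and fix $T$. There is a finite list $M^{(1)},\dots,M^{(p)}$ of vertices of $\M$ such that the set reachable from any $x_0$ at time $T$ is
\[
\Big\{e^{t_pM^{(p)}}\cdots e^{t_1M^{(1)}}x_0:\ t_i\ge0,\ \sum t_i=T\Big\}.
\]
In particular, this set is subanalytic. A boundary value problem $x(0)=x_0$, $x_j(T)=x_{Tj}$ $(j\in J)$ is solvable if and only if the analytic function
\[
\sum_{j\in J}\Big(\big(e^{t_pM^{(p)}}\cdots e^{t_1M^{(1)}}x_0\big)_j-x_{Tj}\Big)^2
\]
has minimum zero on this simplex. If Schanuel's conjecture holds, solvability is decidable for such problems with rational data, $\M$ being part of the input.
\end{crllr}

\begin{proof}
Repeat the list of all vertices $N\lceil T\rceil$ times. For the last assertion we use the following result \cite{MW,Mac}: under Schanuel's conjecture, the first order theory of the real field with the exponential and the restricted sine is decidable. The statement ``$\RR_t^{N+1}=\RR_t^N$ for all $t\le T$'' belongs to this theory. By Theorem \ref{main}, a search finds $N$ for which it is true. Induction on the number of arcs and Theorem \ref{main} then give $\RR_T=\RR_T^N$. So solvability is again a sentence of the same theory.
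\end{proof}

\begin{rmrk}
We give no explicit formula for $N$. The method of \cite{F1} can detect that it has found a solution, since its functional then vanishes. Corollary \ref{finite} also addresses the opposite question, namely how to establish that no solution exists.
\end{rmrk}

\section{An example}\label{sex}

We show that Theorems \ref{main}(a) and \ref{sliding}(a) fail without their nondegeneracy assumptions, and that the accumulation points in parts (b) do occur.

\begin{thrm}\label{example}
For some $n$ there is an inclusion \eqref{model} with $m=2$ and rational coefficients, together with a two-point problem without a surface, which has exactly one solution. One coordinate of this solution changes sign infinitely often, and its derivative $\dot x$ has infinitely many jumps.
\end{thrm}

\begin{proof}
Let $r$ be a large integer and $n=r+5$. Consider the system
\begin{gather*}
\dot x_1=-\sum_{j\ne4}x_j+u_1|x|_1,\qquad \dot x_2=\frac{u_2|x|_1}{n-1},\qquad |u_1|,|u_2|\le1,\\
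\dot x_3=x_2-x_5,\quad \dot x_4=x_3-x_5,\quad \dot x_5=0,\quad \dot x_6=x_1,\quad \dot x_j=x_{j-1}\ \ (7\le j\le n).
\end{gather*}
Let $x_4(0)=0$ and $x_j(0)=1$ for $j\ne4$, and write $y=x_4$. In this proof $C$ and $c$ are absolute constants, while $O_r$ may depend on $r$. The horizon $T$ is chosen small after $r$. All coordinates except $y$ stay positive, and $\dddot y=u_2(1+O_r(T))$.

\emph{The adjoint system.} Let $v(t)=\pm1$, $\mathbf v=(1,1,1,v,1,\dots,1)$ and $\pi=|\psi_2|/(n-1)$. Let $A$ be the matrix of the linear part of the system. Consider
\[
\dot\psi=-A^\top\psi-(\psi_1+\pi)\mathbf v,\qquad \psi(0)=(0,\dots,0,(-1)^rr!).
\]
In coordinates,
\[
\dot\psi_1=-\psi_6-\pi,\quad \dot\psi_2=-\psi_3-\pi,\quad \dot\psi_3=-\psi_4-\pi,\quad \dot\psi_4=-(\psi_1+\pi)v,
\]
and $\dot\psi_j=-\psi_{j+1}-\pi$ for $6\le j\le n$, with $\psi_{n+1}=0$. Gronwall's inequality gives $\pi=O_r(t^{r+3})$. Hence
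\begin{equation}\label{psi}
\psi_1=t^r+O_r(t^{r+4}),\qquad \psi_2=-\int_0^t\frac{(t-s)^2}2s^rv(s)\,ds+O_r(t^{r+4}).
\end{equation}
The last formula may be differentiated once.

\emph{Construction of the trajectory.} We seek a trajectory with $u_1=1$, $u_2=\sign\psi_2$ and $v=\sign y$. Put $\Omega=[\frac1{40},1]\times[\frac14,1]$. Suppose that at an instant $\theta$
\begin{equation}\label{stage}
y(\theta)=0,\qquad (p_1,p_2):=\big(\dot y(\theta)/\theta^2,\ \ddot y(\theta)/\theta\big)\in\Omega,\qquad v=-1\ \text{ on }(2\theta/3,\theta).
\end{equation}
Continue $\psi$ to $[\theta,6\theta]$ with $v=1$, and write $t=\theta e^{z/r}$. Substitute $s=te^{-\zeta/r}$ in \eqref{psi}. The normalized weight is a probability density in $\zeta$. It tends to $\zeta^2e^{-\zeta}/2$ as $r\to\infty$, and it and its derivative are bounded by $C(1+\zeta^2)e^{-\zeta}$. So, for large $r$ and small $T$, the function $-(r+1)(r+2)(r+3)t^{-r-3}\psi_2$ is uniformly $C^1$-close, as a function of $z$, to
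\[
\int_0^z\zeta^2e^{-\zeta}d\zeta-1.
\]
This function increases from $-1$ to $1$ and has one simple zero. Therefore $\psi_2$ changes sign exactly once, from plus to minus, at an instant $s_*=\theta(1+O(1/r))$. Moreover, $|\psi_2(t)|\ge cr^{-3}t^{r+2}|t-s_*|$ on $[\theta,6\theta]$.

Take $u_2=\sign\psi_2$. Then $\theta^{-3}y(\theta(1+\tau))$ is $C^2$-close on $0\le\tau\le5$ to the cubic $p_1\tau+p_2\tau^2/2-\tau^3/6$. The positive root $\tau$ of the cubic is simple and satisfies $3/4\le3p_2<\tau<4.4$. At this root, minus the first derivative lies in $(\tau^2/6,\tau^2/3)$, and minus the second derivative lies in $(2\tau/3,\tau)$. Divide these values by $(1+\tau)^2$ and $1+\tau$, respectively. The resulting point lies in $[\frac3{98},\frac13]\times[\frac27,\frac56]$, which is contained in the interior of $\Omega$. Hence the next zero $\theta'$ of $y$ is simple, $3/2<\theta'/\theta<6$, and \eqref{stage} holds at $\theta'$ with the signs of $y$ and $v$ reversed. We stop at $\theta'$ and repeat the construction.

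Start at a small instant $\theta_0$, with $(p_1,p_2)=(\frac12,\frac12)$, with $x_j(\theta_0)=1$ for $j\ne2,3,4$, and with $v=-1$ on $(0,\theta_0)$. Continue up to time $50T$. Let $\theta_0\to0$ along a subsequence for which the zeros of $y$ and $\psi_2$ converge. We obtain the required $x$ and $\psi$. The sets $\Theta$ and $\Theta^*$ of sign changes of $y$ and $\psi_2$ are sequences tending to $0$, with consecutive ratios between $4/3$ and $7$. On $(0,T]$,
\begin{equation}\label{nondeg}
\begin{gathered}
|y|\ge ct^2\dist(t,\Theta),\qquad |\psi_2|\ge cr^{-3}t^{r+2}\dist(t,\Theta^*),\\
|\psi_2|\le\psi_1\le\psi_1+\pi\le2t^r.
\end{gathered}
\end{equation}

\emph{Uniqueness.} Let $\tilde x$ be a trajectory with controls $\tilde u_1,\tilde u_2$ and with the same values as $x$ at $0$ and $T$. Put $\omega=|\tilde u_1-u_1|+|\tilde u_2-u_2|\le4$ and $\hat y=\tilde y-y$. A direct computation gives
\[
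\frac d{dt}\langle\psi,\tilde x\rangle=(\psi_1+\pi)\big(|\tilde y|-v\tilde y\big)-|\tilde x|_1\big(\psi_1|\tilde u_1-u_1|+\pi|\tilde u_2-u_2|\big).
\]
The integral of the left-hand side is zero, because $\langle\psi,x\rangle$ is constant and the ends agree. Hence
\begin{equation}\label{loss}
\mathcal E:=\int_0^T|\psi_2|\,\omega\,dt\le C\int_0^Tt^r\big(|\hat y|-|y|\big)_+dt.
\end{equation}
Gronwall's inequality from the right end gives $|\tilde x(t)-x(t)|=O_r\big(\int_t^T\omega\big)$. So, for small $T$,
\[
|\hat y(t)|\le2\int_t^T(s-t)^2\omega(s)\,ds.
\]

Put $t_i=Te^{-i/r}$, $I_i=[t_{i+1},t_i]$ and $\mathcal E_i=\int_{I_i}|\psi_2|\omega\,dt$. On $I_i$ the function $t^r$ is comparable to $t_i^r$. Since $\omega$ is bounded, \eqref{nondeg} gives
\[
\Big(\int_{I_i}\omega\,dt\Big)^2\le C\int_{I_i}\dist(t,\Theta^*)\,\omega\,dt\le Cr^3t_i^{-r-2}\mathcal E_i.
\]
For $t\in I_j$ and $s\in I_i$, $i\le j$, we have $s-t\le t_i(j-i+1)/r$. Therefore, for $r\ge4$,
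\[
\max_{I_j}|\hat y|\le Cr^{-1/2}\,t_j^{1-r/2}\sum_{i\le j}(j-i+1)^2e^{-(j-i)/4}\mathcal E_i^{1/2}.
\]
By \eqref{nondeg}, the part of the right-hand side of \eqref{loss} coming from $I_j$ is at most $Ct_j^{r-2}\max_{I_j}\hat y^2$. Summing over $j$ and using Young's convolution inequality, we obtain $\mathcal E\le Cr^{-1}\mathcal E$. For large $r$ this gives $\omega=0$ almost everywhere, that is, $\tilde x=x$.
\end{proof}

\begin{rmrk}
In this example $\psi(0)\in Z$, and $t=0$ is the only accumulation point of the switchings. This is the situation which Proposition \ref{local} excludes. The factor $\psi_1\approx t^r$ weakens the effect of the corner of $|x|_1$ so much that the chattering trajectory is optimal.
\end{rmrk}

\end{document}
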